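# Perfect simulation without coalescence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perfect tempering algorithm of Møller and Nicholls (1999) waits until all paths of a Markov chain have met. We show that it is enough for two typical paths to come close. We assume that the chain can be run backwards together with its driving random numbers, and that bounds are known on its $L^2$ relaxation time ($\tau$) and on the squared $L^2$ norm of an initial density ($M$). We also assume that the state space is divided into cells, such as single points or small cubes, within which the target can be sampled. Our algorithm then returns an exact sample after $O(\tau\log 2M+T)$ updates on average. Here $T$ is the time at which two independently started stationary paths, driven by the same random numbers, share a cell with probability one half. Any positive probability suffices for finite expected running time. The time $T$ need not be known, the chain need not be uniformly ergodic, and distinct paths need never meet. Black-box algorithms cannot avoid the term $\tau\log M$. As an application, the posterior of a probit regression with Gaussian prior is sampled exactly, in a number of Gibbs sweeps that is nearly linear in a bound on its condition number and logarithmic in the dimension and sample size.

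**Keywords:** Bayesian inference; Branching Markov chain; Common random numbers; Exact sampling; Fill's algorithm; Markov chain Monte Carlo; Probit regression; Simulated tempering.

## 1 Introduction

A Markov chain Monte Carlo (MCMC) run of fixed length generally returns a state whose distribution is only close to the target. Coupling from the past (Propp and Wilson, 1996) removes the error by waiting for all paths of the chain to meet. Møller and Nicholls (1999), cited below as MN, brought this idea to general Bayesian problems by placing the target at the top of a tempering ladder with an atom at the bottom. Their main result, property (P3) of that paper, assumes known bounds on the Hastings ratios for moves up the ladder. The bounds yield a random walk which dominates the tempering level. When the walk reaches the bottom, every path is in the atom, and so their algorithm PWperfect terminates and is exact.

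The event awaited is a worst-case event. It forces the chain to be uniformly ergodic. The wait can also be exponential in the dimension for problems in which ordinary MCMC is fast.

Later general methods have related limitations. Coupling from the past and Fill's algorithm both require uniform ergodicity (Foss and Tweedie, 1998; Fill et al., 2000). So do the forward version of perfect tempering (Brooks et al., 2006) and the algorithms of Lee et al. (2014), which take $O(1/p)$ steps when an atom is reached from every state with probability at least a known $p$. For geometrically ergodic chains, Kendall (2004) shows that dominated coupling from the past exists in principle, while the regenerative sampler of Flegal and Herbei (2012) has infinite expected running time. Göbel et al. (2024) turn a spectral gap into an efficient perfect sampler on a finite state space, and raise continuous spaces as an open direction. Couplings of just two paths give unbiased estimators (Glynn and Rhee, 2014; Jacob et al., 2020), but these are signed measures rather than samples.

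We replace the worst-case event by an average-case one. Divide the state space into cells within which the target can be sampled. Let $\beta_t$ be the probability that two independently started stationary paths, driven by the same random numbers, lie in the same cell at time $t$. Suppose that the chain can be run backwards with its random numbers, and that bounds $\tau$ and $M$ as in the abstract are known. Our main result, property (P5), gives an exact sampler with finite expected running time whenever $\beta_t>0$ for some $t$. If $\beta_T\ge 1/2$, it uses $O(\tau\log 2M+T)$ updates on average. The first term is the usual $L^2$ bound on burn-in. The second is found by the algorithm itself, so nothing has to be proved about the coupling in order to trust the output. The hypotheses of MN supply $\tau$ and $M$, and their theorem is recovered as a special case.

The algorithm has two parts. The first is the reversed run of Fill (1998). Where Fill accepts only if every state is led to the chosen end point, we keep the set $S$ of states which are led to its cell. The run supplies one exact draw from the target restricted to $S$, an observation which goes back to Diaconis and Fill (1990). The second part turns that draw into an unrestricted one. We grow a tree-indexed Markov chain (Benjamini and Peres, 1994), stopped on returning to $S$, and select one of its branch points. The proof re-roots the tree, and is a mass-transport argument in the sense of Häggström (1997) and Benjamini et al. (1999).

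The algorithm is developed in Section 2. Section 3.2 treats the tempering processes of MN, Section 3.3 smooth densities, and Section 3.4 probit regression. In Section 4 we give a lower bound and discuss the limits of the method.

## 2 Perfect Sampling from Partial Synchronisation

Let $H$ be a probability distribution on a standard Borel space $\Omega$. Its normalising constant is never used. It may be a tempering mixture as in MN, so that draws falling on the top level follow the target $G$, or it may be $G$ itself. We write $H(f)=\int f\,dH$, and $\|f\|$ for the norm in $L^2(H)$. Arithmetic and draws from standard distributions are taken to be exact.

### 2.1 Markov chain and coupling construction

The chain is given as a stochastic recursive sequence $Z_t=\Phi(Z_{t-1},U_t)$, where $\Phi$ is measurable and the $U_t$ are independent with distribution $\lambda$. Let $P$ be its transition kernel, and let
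$$F_t=\Phi(\cdot,U_t)\circ\cdots\circ\Phi(\cdot,U_1),$$
with $F_0$ the identity. We impose four conditions.

> **(C1)** We can simulate a *backward step*, taking a state $z'$ to a random pair $(z,u)$. If $z'\sim H$, then $(z,u)\sim H\otimes\lambda$ and $\Phi(z,u)=z'$ almost surely.

This is the condition used in Fill's algorithm. It implies that $H$ is invariant. Discarding $u$ leaves the time-reversed kernel $P^*$, which is the adjoint of $P$ in $L^2(H)$. We do not require $P=P^*$. An evaluation of $\Phi$ or a backward step counts as one *update*.

> **(C2)** An integer $\tau\ge1$ is known such that $\|P^\tau f\|\le\frac12\|f\|$ whenever $H(f)=0$.

> **(C3)** We can sample a distribution $\mu\ll H$, and a number $M$ is known with $\|d\mu/dH\|^2\le M$.

For a reversible chain with absolute spectral gap at least $\gamma$, one may take $\tau=\lceil1/\gamma\rceil$. For a start in an atom of mass at least $\alpha$, one may take $M=1/\alpha$.

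> **(C4)** We can evaluate a measurable map $\ell$ from $\Omega$ to a standard Borel space of labels, whose level sets we call *cells*. Given $y$, we can sample the conditional distribution of $Z\sim H$ given $\ell(Z)=\ell(y)$.

Condition (C4) is trivially met by taking single points as cells. We allow $\ell$ to be random and independent of everything else. A fresh copy is then used in each trial below, and the arguments are applied conditionally on it.

With $Z,Z'\sim H$ independent of each other and of $F_t$, put
$$\beta_t=\Pr\{\ell(F_t(Z))=\ell(F_t(Z'))\}.\tag{1}$$

> **(P1)** The sequence $\beta_t$ is non-decreasing. In particular, it is bounded away from zero if some cell has positive mass.

To see this, note that $F_{t+1}$ has the distribution of $F_t\circ\Phi(\cdot,U)$ with $U\sim\lambda$ independent of $F_t$. Condition on $F_t$, and let $A_1,A_2,\ldots$ be the level sets of $\ell\circ F_t$ which have positive mass. Let $H_U$ be the image of $H$ under $\Phi(\cdot,U)$, so that $\mathsf E H_U=H$. The conditional probability of the event in Eq. (1) is $\sum_iH(A_i)^2$ at time $t$, and at least $\sum_i\mathsf E[H_U(A_i)^2]$ at time $t+1$. Jensen's inequality gives (P1). The same idea underlies the evolving sets of Morris and Peres (2005).

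### 2.2 Reversal and branching

Let $t$ be a positive multiple of $\tau$, and let $\nu=\mu P^t$. The density of $\nu$ is $g=(P^*)^t(d\mu/dH)$. An operator and its adjoint have the same norm, so (C2) and (C3) give
$$\|g-1\|\le\delta,\qquad \delta=2^{-t/\tau}\sqrt M.\tag{2}$$

The *reversed run* of length $t$ is as follows. Draw $Y\sim\nu$, and draw $X_t$ from $H$ conditioned on the cell of $Y$. For $j=t,\ldots,1$, obtain $(X_{j-1},U_j)$ by a backward step from $X_j$. Let $F$ be the map $F_t$ built from these $U_j$, so that $F(X_0)=X_t$, and put
$$S=\{z:\ell(F(z))=\ell(X_t)\},\qquad s=H(S).$$
Membership of $S$ can be tested with $t$ updates. Let $\mathcal F$ be the $\sigma$-field generated by $U=(U_1,\ldots,U_t)$ and the label $\ell(X_t)$.

> **(P2)** On the event $s>0$, the conditional distribution of $X_0$ given $\mathcal F$ is $H(\cdot\mid S)$. Moreover, $\mathsf Es\ge\beta_t-\delta\sqrt{\beta_t}$.

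Suppose first that $X_t\sim H$. Induction on the backward steps, using (C1), shows that $(X_0,U)\sim H\otimes\lambda^{\otimes t}$. In the actual run, $X_t$ has density $\bar g(\ell(\cdot))$ with respect to $H$, where $\bar g(\ell(Z))=\mathsf E[g(Z)\mid\ell(Z)]$ for $Z\sim H$. Hence $(X_0,U)$ has density $\bar g(\ell(F(X_0)))$ with respect to $H\otimes\lambda^{\otimes t}$.

Write $\mathsf E_0$ for expectation when $Z,Z'\sim H$ and $U\sim\lambda^{\otimes t}$ are independent, and let $I=\ell(F(Z))$ and $I'=\ell(F(Z'))$. For bounded measurable $\psi$ and $f$,
$$
\begin{aligned}
\mathsf E\big[\psi(U,\ell(X_t))\,f(X_0)\,s\big]
&=\mathsf E_0\big[\psi(U,I)\,\bar g(I)\,f(Z)\,\mathbb I_{I=I'}\big]\\
&=\mathsf E_0\big[\psi(U,I)\,\bar g(I)\,f(Z')\,\mathbb I_{I=I'}\big]
=\mathsf E\Big[\psi(U,\ell(X_t))\int_Sf\,dH\Big].
\end{aligned}
$$
The middle equality interchanges $Z$ and $Z'$. This proves the first assertion. Taking $\psi=f=1$ and using the Cauchy–Schwarz inequality with Eq. (2),
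$$\mathsf Es=\beta_t+\mathsf E_0\big[(\bar g(I)-1)\mathbb I_{I=I'}\big]\ge\beta_t-\delta\sqrt{\beta_t}.$$
This completes the proof of (P2).

We now fix a set $S$ with $s=H(S)>0$, and remove the restriction to $S$. Let
$$R=\tfrac12\big(P^\tau+(P^*)^\tau\big).$$
This kernel is reversible with respect to $H$, has norm at most $1/2$ on functions of mean zero, and takes $\tau$ updates to simulate.

Given $\epsilon\in[0,1)$, we grow a tree whose vertices carry states. The root has state $X\sim H(\cdot\mid S)$ and one child. Every other vertex draws its state from $R(z,\cdot)$, where $z$ is the state of its parent. With probability $\epsilon$, independently, it is a *fork* and has two children, a left and a right one. Otherwise it has no child if its state is in $S$, and one child if not.

If the tree is finite and has $k$ forks, it has $k+2$ vertices of degree one, counting the root. We then return the state of each fork with probability $1/(k+2)$, and report failure with the remaining probability $2/(k+2)$. This procedure, Branch, is given in Figure 1.

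> **(P3)** If $\epsilon\le s/8$, the expected number of non-root vertices is at most $2/s$. For every measurable $A\subseteq\Omega$,
> $$\Pr\{\text{Branch returns a state in }A\}=\frac{\epsilon}{3(1-\epsilon)s}\,H(A).\tag{3}$$

We bound the size first. A non-root vertex with state $z$ has on average
$$m(z)=1+\epsilon-(1-\epsilon)\mathbb I_{z\in S}$$
children. By a *branch from $z$* we mean one child of a vertex with state $z$, together with all its descendants. Let $v(z)$ be its expected size. Then
$$v=\sum_{j\ge0}(Rm)^j1,\qquad v=1+R(mv),\tag{4}$$
where $m$ acts by multiplication.

For $h\in L^2(H)$ we have $|\langle h,Rh\rangle|\le\frac12\|h\|^2+\frac12H(h)^2$. Take $h=\sqrt m f$. Then $\|h\|^2\le(1+\epsilon)\|f\|^2$ and $H(h)^2\le H(m)\|f\|^2$, where $H(m)=1+\epsilon-(1-\epsilon)s\le1$. The self-adjoint operator $\sqrt mR\sqrt m$ therefore has norm at most
$$1+\epsilon-\tfrac12(1-\epsilon)s\le1-s/4.$$
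Consequently
$$H(v)=1+\sum_{j\ge1}\big\langle\sqrt m,(\sqrt mR\sqrt m)^{j-1}\sqrt m\big\rangle\le1+4/s.$$
Integrating the second identity in Eq. (4) now gives
$$(1-\epsilon)\int_Sv\,dH=1+\epsilon H(v)\le13/8.$$
Since $1-\epsilon\ge7/8$, the expected size $s^{-1}\int_Sv\,dH$ is at most $2/s$.

For Eq. (3) we may assume $\epsilon>0$. Call the growth of the tree above Experiment I. In Experiment II, a central vertex with state $Z\sim H$ carries three conditionally independent branches from $Z$, numbered 1, 2 and 3. They are almost surely finite, because $H(v)<\infty$. Let $N_1,N_2,N_3$ be their numbers of childless vertices.

Take a finite ordered tree which can arise in Experiment I, and one of its forks. Re-root the tree at that fork. The part containing the old root becomes branch 1, and the left and right subtrees become branches 2 and 3. At any other fork on the path to the old root, the neighbour towards the old root takes the position, left or right, previously held by the neighbour towards the chosen fork. This is a bijection between pairs (tree of Experiment I, fork) and pairs (tree of Experiment II, childless vertex of branch 1). It changes no degrees, and $k+2=N_1+N_2+N_3$.

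For a finite tree $\mathsf t$, let $H_{\mathsf t}$ be the joint distribution of states obtained by drawing the state of one vertex from $H$ and spreading outwards along the edges using $R$. By detailed balance, moving the starting vertex across an edge does not alter $H_{\mathsf t}$. So $H_{\mathsf t}$ does not depend on that vertex.

Let $w$ be the product, over the vertices of $\mathsf t$, of $(1-\epsilon)\mathbb I_{z\in S}$, $(1-\epsilon)\mathbb I_{z\notin S}$ or $\epsilon$, according as the vertex has degree one, two or three, where $z$ is its state. The tree and its states arise in Experiment I, and the re-rooted tree with the same states arises in Experiment II, with respective measures
$$\frac{w\,dH_{\mathsf t}}{(1-\epsilon)s}\qquad\text{and}\qquad\frac{w\,dH_{\mathsf t}}{\epsilon}.$$
Summing over the bijection,
$$\Pr\{\text{Branch returns a state in }A\}=\frac{\epsilon}{(1-\epsilon)s}\,\mathsf E\Big[\mathbb I_{Z\in A}\frac{N_1}{N_1+N_2+N_3}\Big].$$
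Given $Z$, the three branches are exchangeable, so the ratio has conditional mean $1/3$. This proves (P3).

### 2.3 Perfect sampling

To combine (P2) and (P3), we need a branching probability $\epsilon$ which is of order $s$ and never exceeds $s/8$. The value of $s$ is unknown, and an estimate which is occasionally too large would not do. However, Branch needs only flips of a coin with probability $\epsilon$, and such a coin can be constructed.

Fix a multiple $t_0$ of $\tau$ with $t_0\ge\tau\log_2(2M)$. Let $t\ge t_0$ be a multiple of $\tau$, so that $\delta\le1/2$. Given $S$, we flip a coin of probability $p=\nu(S)$ by drawing a fresh state from $\nu$ and testing whether it lies in $S$. This takes $2t$ updates. Put
$$J=\lfloor\delta^{-2}\rfloor,\qquad\varphi=p\{1-(1-p)^J\}.$$
To flip a $\varphi$-coin, flip the $p$-coin once. If it shows heads, flip it up to $J$ more times, and report heads at the first further head. In all other cases report tails. This uses at most two flips on average. We claim that
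$$\varphi\le4s\ \text{ always},\qquad\varphi\ge s/4\ \text{ if }s\ge4\delta^2.\tag{5}$$

Indeed, Eq. (2) gives $|p-s|\le\delta\sqrt s$. If $s\ge\delta^2$, then $\varphi\le p\le2s$. If $s<\delta^2$, then $p\le2\delta\sqrt s$ and $\varphi\le Jp^2\le4s$. Finally, if $s\ge4\delta^2$, then $p\ge s/2\ge2\delta^2$. Hence $Jp\ge1$ and $\varphi\ge(1-e^{-1})s/2\ge s/4$.

A *trial* of length $t$ makes a reversed run and flips the $\varphi$-coin. On tails it fails. On heads it calls Branch with root $X_0$, set $S$ and $\epsilon=\varphi/32$.

> **(P4)** A trial of length $t$ uses at most $23t$ updates on average. There is a number $a_t$ such that it returns a state in $A$ with probability $a_tH(A)$, for every measurable $A$. If $\delta^2\le\beta_t/16$, then $a_t\ge\beta_t/3072$.

Condition on $\mathcal F$, which determines $S$, $s$ and $\varphi$. All coin flips use fresh randomness, so they are conditionally independent of each other and of $X_0$. If $s=0$, then $\varphi=0$ and the trial fails. Otherwise (P2) gives $X_0\sim H(\cdot\mid S)$, and Eq. (5) gives $\epsilon\le s/8$. By (P3), the trial returns a state in $A$ with conditional probability
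$$\varphi\,\frac{\epsilon}{3(1-\epsilon)s}\,H(A).$$
The factor multiplying $H(A)$ does not depend on $A$, and $a_t$ is its mean. When $s\ge4\delta^2$, the factor is at least $\varphi^2/(96s)\ge s/1536$. In every case it is therefore at least $(s-4\delta^2)/1536$. By (P2),
$$a_t\ge\frac{\beta_t-\delta\sqrt{\beta_t}-4\delta^2}{1536},$$
which gives the stated lower bound.

The reversed run takes $2t$ updates, and the first $\varphi$-coin at most $4t$ on average. The expected number of non-root vertices grown is at most $\varphi\cdot2/s\le8$. Each needs one step of $R$, one membership test and, with probability $1/32$, one $\varphi$-coin. Given the past, this costs at most $\tau+t+t/8$ updates on average. The total is at most $23t$, and (P4) is proved. The same count shows that a trial makes a bounded expected number of draws from $\mu$, draws within cells and evaluations of $\ell$. We call these *auxiliary operations*.

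It remains to choose the trial lengths without knowing $\beta_t$. We use a variant of the restart schedules of Luby et al. (1993). Let $n_r=\lceil2^r/(r+1)^2\rceil$. In stage $j=0,1,\ldots$ we run, for each $r=0,\ldots,j$, a batch of $n_r$ independent trials of length $2^{j-r}t_0$. The algorithm Perfect, given in Figure 2, stops at the first trial which returns a state.

> **(P5)** Assume (C1)–(C4), and that $\beta_t>0$ for some $t$. Then Perfect terminates with probability one, and its output has distribution exactly $H$. For every $T\ge0$ with $\beta=\beta_T>0$, the expected number of updates is at most
> $$W=C\,\frac{b^2}{\beta}\,(T+t_0+\tau b),\qquad b=\log_2(2/\beta),$$
> where $C$ is an absolute constant. The expected number of auxiliary operations is at most $W/t_0$. In particular, if $\beta_T\ge1/2$ and $t_0$ is chosen as small as possible, then $W=O(\tau\log2M+T)$.

The trial lengths in stage $j$ sum to at most
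$$2^jt_0\sum_{r\ge0}\big\{(r+1)^{-2}+2^{-r}\big\}\le4\cdot2^jt_0.$$
By (P4), that stage costs $O(2^jt_0)$ updates and $O(2^j)$ auxiliary operations on average.

Let $i$ be least with $2^it_0\ge T+t_0+\tau b$, and let $r$ be least with $n_r\ge6144/\beta$. Then $2^it_0\le2(T+t_0+\tau b)$ and $2^r=O(b^2/\beta)$. Every stage $j\ge i+r$ contains $n_r$ trials of a length $t\ge2^it_0$. For these trials, (P1) gives $\beta_t\ge\beta$, and
$$\delta^2\le M(2M)^{-2}(\beta/2)^2\le\beta/16.$$
By (P4), all of them fail with probability at most $e^{-2}<1/4$. Stage $i+r+k$ is thus reached with probability at most $4^{-k}$. Summing the stage costs gives $O(2^{i+r}t_0)$ updates and $O(2^{i+r})$ auxiliary operations, as claimed. In particular, the algorithm terminates.

The trials are independent, and by (P4) the output of each is governed by a multiple of $H$. The distribution of the first output is therefore a multiple of $H$. Its total mass is one, and (P5) follows.

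*Remarks:*

1. The coupling affects only the running time. Couplings and cells may therefore be chosen by experiment beforehand, with no effect on exactness.

2. The factor $1/\beta$ allows for partial synchronisation. If $F_T$ sends a set of mass at least one half into at most $k$ cells, then $\beta_T\ge1/(4k)$, whatever happens to the other states.

3. Suppose that $P^*$ can be simulated, as it can for any reversible chain, but that the driving variables cannot be recovered. We may then omit the backward steps of the reversed run, and take $X_0=X_t$ with $F$ the identity. The proofs are unchanged, with $\beta_0$ in place of $\beta_t$. Thus (P5) holds with $T=0$, provided some cell has positive mass.

## 3 Examples

### 3.1 Introduction to the examples

#### 3.1.1 Backward steps

Condition (C1) holds for Metropolis–Hastings updates written in the form of Green (1995). There $u=(v,w)$, with $w$ uniform on $(0,1)$. The proposal is an involution $(z,v)\mapsto(z',v')$, accepted if $w$ is less than the Hastings ratio $r(z,v)$.

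Consider the map which sends $(z,v,w)$ to $(z',v',w/r(z,v))$ on acceptance, and fixes it otherwise. It is an involution, because $r(z',v')=1/r(z,v)$. It preserves $H\otimes\lambda$, because the factor $r$ from the change of variables in $(z,v)$ cancels the factor $1/r$ from $w$; compare Tierney (1998) and Neal (2012). For a backward step from $z'$, we draw $u'\sim\lambda$ and apply this involution to $(z',u')$. A composition of such updates is reversed by reversing its components in the opposite order.

#### 3.1.2 Relaxation times

We use the following standard fact; see, for example, Hairer et al. (2014). Let $Q$ be a reversible kernel. Suppose that, for each $f$ in a dense set of mean-zero functions, $\|Q^jf\|\le C_f\kappa^j$ for all $j$. Then $Q$ has norm at most $\kappa$ on mean-zero functions. Indeed, $\|Q^jf\|^2$ is the $2j$-th moment of the spectral measure of $f$, which must therefore be carried by $[-\kappa,\kappa]$.

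### 3.2 Dominated tempering

Assume conditions (C1) and (C2) of MN. The tempering process is then reversible. By their property (P1), its level is dominated by a random walk on $\{0,\ldots,N^\star\}$, whose transition probabilities are computed from the known bounds $K_j$ and the pseudo-prior $\pi$.

Let $\bar\tau$ be the mean time this walk takes to go from $N^\star$ to $0$, which is also computable. The walk is monotone. Hence the time back to the start of the final run of PWperfect has the same distribution as this hitting time, and so has mean $\bar\tau$.

> **(P6)** Under the conditions of MN, a perfect sample from $H$ is obtained in finite expected time by (P5) and Remark 3. If the proposals have the form of Section 3.1.1, then Perfect uses $O(\bar\tau)$ updates on average.

Take single points as cells, and let $\tau=\lceil2\bar\tau\rceil$. By domination and Markov's inequality, any two paths meet in the atom within $\tau$ updates with probability at least $1/2$. Thus $\beta_\tau\ge1/2$. Also $P^\tau$ at least halves the oscillation of a bounded function, so Section 3.1.2 gives (C2).

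Let $\mu$ be the distribution of the chain, started in the atom, at a time uniform on $\{0,\ldots,\tau-1\}$. Run this chain until its first visit to the atom at or after time $\tau$. The expected occupation measure of the run, with its final state omitted, is invariant. It has mass at most $\tau+\bar\tau\le2\tau$, and it is at least $\tau\mu$. The invariant distribution is unique, so $\mu\le2H$ and (C3) holds with $M=2$. A draw from $\mu$ takes fewer than $\tau$ updates. Both assertions now follow, since the atom is a cell of positive mass.

The bound in (P5) can be much smaller than $\bar\tau$. It involves only the supplied values of $\tau$ and $M$ and the behaviour of typical pairs of paths, and it does not require the Hastings ratios to be bounded.

### 3.3 Smooth densities

Let $H$ have density proportional to $e^{-V}$ on $\mathbb R^d$. Suppose that $V$ and $\nabla V$ can be evaluated, and that $\nabla V$ is Lipschitz with a known constant $L$. Convexity is not assumed. As cells we take the cubes of a uniformly shifted grid with side $h=(Ld)^{-1/2}$. Randomly shifted grids were used to force coalescence by Wilson (2000).

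On a cube with centre $x_0$, the remainder
$$\Delta(x)=V(x)-V(x_0)-\nabla V(x_0)\cdot(x-x_0)$$
satisfies $|\Delta|\le Ldh^2/8=1/8$. We propose from the product density proportional to $\exp(-\nabla V(x_0)\cdot x)$ on the cube, and accept with probability $\exp(-\Delta-1/8)\ge e^{-1/4}$. This establishes (C4), at a bounded expected number of evaluations.

The grid separates two points $x,x'$ with probability at most $\sum_j|x_j-x'_j|/h\le d\sqrt L\,|x-x'|$. Hence
$$\beta_t\ge1-\mathsf E\min\big\{1,\ d\sqrt L\,|F_t(Z)-F_t(Z')|\big\}.\tag{6}$$
So it is enough for typical paths to approach one another. For contracting chains, the same property also gives (C2).

> **(P7)** In this setting, assume (C1) and (C3), and let $P$ be reversible. Suppose that, for a known $\kappa<1$ and some norm $|\cdot|_*\ge|\cdot|$,
> $$\mathsf E|\Phi(x,U)-\Phi(x',U)|_*\le\kappa|x-x'|_*\quad\text{for all }x,x',$$
> and that $\sigma^2=\mathsf E|Z-Z'|_*^2<\infty$. Then (C2) holds with $\tau=\lceil1/(1-\kappa)\rceil$, and $\beta_T\ge1/2$ for $T\ge(1-\kappa)^{-1}\log(2d\sigma\sqrt L)$. With the least $t_0$, the expected number of updates used by Perfect is
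> $$O\big((1-\kappa)^{-1}\log(2M+d\sigma\sqrt L)\big).$$

If $f$ is bounded, of mean zero and 1-Lipschitz for $|\cdot|_*$, then $P^jf$ is $\kappa^j$-Lipschitz. Thus $\|P^jf\|\le\sigma\kappa^j$. Multiples of such functions are dense among the mean-zero functions, so Section 3.1.2 gives (C2). By Eq. (6), $\beta_t\ge1-d\sigma\sqrt L\,\kappa^t$. Now apply (P5).

### 3.4 Probit regression

#### 3.4.1 Distribution and updates

Consider a probit regression with $n$ observations, $d$ coefficients and a centred non-degenerate Gaussian prior. Rescale so that the prior is $\mathsf N(0,I_d)$, and absorb the signs of the responses into the rows $a_i^\top$ of the design matrix $A$. The posterior $G$ then has density proportional to
$$e^{-V(x)}=e^{-|x|^2/2}\prod_{i=1}^n\Psi(a_i^\top x),$$
where $\Psi$ is the standard normal distribution function. Let $\Lambda$ be a known upper bound for the largest eigenvalue of $A^\top A$. Put $B=I_d+A^\top A$ and $|x|_*=(x^\top Bx)^{1/2}$. Since $0\le-(\log\Psi)''\le1$, we have $I_d\preceq\nabla^2V\preceq B$, and may take $L=1+\Lambda$.

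Exact draws from $G$ can be obtained by rejection sampling of an $n$-variate truncated normal distribution (Botev, 2017; Durante, 2019). We instead use the Gibbs sampler of Albert and Chib (1993), whose mixing time is studied by Ascolani and Zanella (2025). Let $q(a,w)$ be the $w$-quantile of $\mathsf N(a,1)$ restricted to $(0,\infty)$. One update, or sweep, is
$$\zeta_i=q(a_i^\top x,w_i),\qquad x'=B^{-1}A^\top\zeta+B^{-1/2}\xi,\tag{7}$$
with independent uniform $w_i$ and $\xi\sim\mathsf N(0,I_d)$.

> **(P8)** For every design and every response vector, an exact draw from $G$ is obtained with
> $$O\big((1+\Lambda)\log(n+d+\Lambda)\big)$$
> sweeps and evaluations of $V$ and $\nabla V$, on average. The implied constant is absolute.

#### 3.4.2 Verification of the conditions

In equilibrium, $(x,\zeta,x')$ and $(x',\zeta,x)$ have the same distribution, so the chain is reversible. For a backward step from $x'$, we draw $\zeta$ given $x'$, then $x$ given $\zeta$, and solve Eq. (7) for $w$ and $\xi$. This gives (C1).

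Next we show contraction; this coupling is also studied by Qin and Hobert (2022). Write $q(a,w)=a+e$. Then $e>-a$ and
$$1-\Psi(e)=(1-w)\{1-\Psi(-a)\}.$$
Logarithmic differentiation gives $\partial e/\partial a=-\eta(-a)/\eta(e)$, where $\eta$ is the strictly increasing hazard rate of the normal distribution. Thus $0<\partial q/\partial a<1$. The squared operator norm of $AB^{-1/2}$ is at most $\kappa=\Lambda/(1+\Lambda)$. Hence, for every $u$,
$$|\Phi(x,u)-\Phi(\tilde x,u)|_*\le\sqrt\kappa\,|A(x-\tilde x)|\le\kappa|x-\tilde x|_*.\tag{8}$$

Let $Z\sim G$. Integration by parts gives $\mathsf E[Z\cdot\nabla V(Z)]=d$. By strong convexity,
$$\mathsf E|Z|^2\le d-\mathsf E[Z\cdot\nabla V(0)]\le d+\tfrac12\mathsf E|Z|^2+\tfrac12|\nabla V(0)|^2.$$
Also $|\nabla V(0)|^2=(2/\pi)|A^\top\mathbf 1|^2\le n\Lambda$. Therefore
$$\mathsf E|Z|_*^2\le\rho^2/2,\qquad\text{where }\rho^2=2(1+\Lambda)(2d+n\Lambda).$$
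It follows that $\sigma\le\rho$, and that the ball $\{|x|_*\le\rho\}$ has mass at least $1/2$. Let $G_\rho$ be $G$ conditioned on this ball.

For (C3) we use a Harnack-type argument in the manner of Wang (1997). Take $\mu=P^k(0,\cdot)$ with $k=\lceil(1+\Lambda)\log\rho\rceil$, so that $\kappa^k\rho\le1$. Couple the path from $0$ with a path from $\tilde x\sim G_\rho$, and condition on $\tilde x$ and all driving variables except the last $\xi$. The two end points are then Gaussian with covariance $B^{-1}$. By Eq. (8), their means differ by at most one in the norm $|\cdot|_*$, so their densities satisfy $\int p_1^2/p_2\le e$.

The function $p_1^2/p_2$ is jointly convex. After averaging, the same bound therefore holds for the densities of $\mu$ and $G_\rho P^k$. Since $G=GP^k\ge\frac12G_\rho P^k$, condition (C3) holds with $M=2e$.

Now choose the least admissible $t_0\ge k$, so that a draw from $\mu$ takes at most $t_0$ sweeps. By (P7), we may take $\tau=\lceil1+\Lambda\rceil$, and $\beta_T\ge1/2$ for some $T=O((1+\Lambda)\log(n+d+\Lambda))$. Property (P8) follows from (P5).

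#### 3.4.3 Comparison with dominated tempering

Take $n=d$ and $A=I_d$. By (P8), an exact draw takes $O(\log2d)$ sweeps. Every update map is injective, so distinct paths never meet. The chain is not uniformly ergodic either, since $x_i'\ge x_i/2+\Psi^{-1}(w_i)/2+\xi_i/\sqrt2$.

Suppose that we instead temper the likelihood as in Section 3.2 of MN, with the normalised prior at level one, and call PWperfect until it returns a state on the top level. The likelihood has supremum one, so every $K_j\ge1$. Its prior mean is $2^{-d}$, so each call succeeds with probability at most $2^{-d}\pi_{N^\star}/\pi_0$.

Let $Q^D$ be the equilibrium distribution of the dominating walk. Started at $N^\star$, the walk reaches $0$ before returning with probability at most $Q^D_0/Q^D_{N^\star}$, by reversibility. Using Eq. (7) of MN,
$$\bar\tau\ge Q^D_{N^\star}/Q^D_0\ge\pi_{N^\star}/\pi_0.$$
By Wald's identity, the calls go back at least $2^d$ steps in total on average. This holds for every choice of temperatures, pseudo-prior and fixed-level updates.

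## 4 Discussion

### 4.1 A lower bound

Our algorithm takes $\tau$ and $M$ as input. Some such information is needed, as in the impossibility results of Asmussen et al. (1992). Call an algorithm *black-box* if it learns about $H$ and $\lambda$ only through draws from $\lambda$, backward steps, and the operations in (C3) and (C4).

> **(P9)** Fix $\tau\ge2$ and $M>1$. Suppose that a black-box algorithm terminates and is exact on all problems which satisfy (C1)–(C4) with these constants and have $\beta_\tau\ge1/2$. Then, on one such problem with $\beta_0=1$, it draws at least $(\tau-1)\log M$ driving variables on average.

Let $\Omega=\{0,1\}$ and $\mu=\delta_0$, with single points as cells. A driving variable specifies either the identity map or a constant map. In the first problem, $H=\delta_0$ and the map is always the identity. In the second, $H(\{0\})=1/M$. The map is the identity with probability $1-1/\tau$, and is otherwise constant, with value drawn from $H$. A backward step from $z'$ returns $z'$ and the identity with probability $1-1/\tau$. Otherwise it returns a draw from $H$ and the constant map with value $z'$. Both problems satisfy the hypotheses, and the first has $\beta_0=1$.

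Let $N$ be the number of driving variables drawn in the first problem, where the output is $0$. In the second problem, each draw gives the same response as in the first with probability $1-1/\tau$. By exactness and Jensen's inequality,
$$1/M\ge\mathsf E(1-1/\tau)^N\ge(1-1/\tau)^{\mathsf EN}.$$
This proves (P9), since $-\log(1-1/\tau)\le1/(\tau-1)$.

The first inequality above fails as $\tau\to\infty$ or as $M\to\infty$, for any almost surely finite $N$. So neither bound can simply be omitted from the input.

### 4.2 Conclusions

The theorem of MN obtains exactness from an event on which all paths meet. Property (P5) obtains it from the two quantities which enter the standard $L^2$ guarantee for approximate sampling, together with a backward step and a positive chance that two typical paths share a cell. When typical paths come together within the burn-in time, exactness costs only a constant factor in updates.

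The result has limits. Exactness depends on the supplied values of $\tau$ and $M$ being valid, just as that of PWperfect depends on the bounds $K_j$, and the algorithm does not check them. Chains which fail (C2), such as reversible chains with only polynomial convergence, are not covered. We have shown that the term $\tau\log M$ is necessary, but have not proved a matching lower bound in $T$ or $\beta$. Unlike Fill's algorithm, ours is not claimed to be interruptible. Finally, the constants in (P4) were chosen to keep the proof short, and we have made no numerical study of efficiency.

---

```
Branch(X, S, ε-coin)

create a root with state X, and give it one child
while some vertex has no state
        take the oldest such vertex
        draw its state from R(state of its parent, ·)
        if the ε-coin shows heads
                give it two children                    /* a fork */
        else if its state is not in S
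                give it one child
k ← number of forks
with probability k/(k+2)
        return the state of a uniformly chosen fork
return failure
```

Figure 1: The branching procedure of Section 2.2. If $X\sim H(\cdot\mid S)$ and $\epsilon\le H(S)/8$, a returned state has distribution $H$.

```
Trial(t)

draw Y ~ μP^t
draw X_t from H conditioned on the cell of Y
for j = t down to 1
        (X_{j-1}, U_j) ← backward step from X_j
S ← { z : ℓ(F(z)) = ℓ(X_t) }        /* stored as U_1,…,U_t and a label */
if the φ-coin shows tails
        return failure
return Branch(X_0, S, (φ/32)-coin)


Perfect

for j = 0, 1, 2, …
        for r = 0 to j
                repeat ⌈2^r/(r+1)^2⌉ times
                        z ← Trial(2^(j-r) t_0)
                        if z ≠ failure
                                return z
```

Figure 2: The perfect sampler of Section 2.3. Each flip of the $\varphi$-coin uses fresh draws from $\mu P^t$ and the stored variables $U_1,\ldots,U_t$.
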